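# A short proof of asymptotic normality for nearest neighbor estimators of the conditional tail index

Claude

*Autonomous unpublished manuscript*

**Abstract** − Gardes and Girard proved a central limit theorem for nearest neighbor estimators of the conditional tail index with log-gamma weights. It concerns independent heavy-tailed observations on a fixed design, under a normalized second-order condition with negative index and conditions on the bias and on the oscillation in the covariate. We give a short, self-contained proof of this theorem in full. The estimator is compared directly with one sum of independent exponential variables, to which Lyapunov's theorem applies. A small addition weakens the oscillation condition from $k^2\omega_n\to0$ to $k^{1/2}\omega_n\to0$. The limit law of the associated quantile estimator follows when the extrapolation ratio tends to infinity.

**Keywords** − Conditional tail index, nearest neighbor estimator, log-spacings, Rényi representation.

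**AMS Subject classifications** − 62G32, 62G05, 62E20.

## 1 Introduction

Many estimators of the tail index are weighted means of the rescaled log-spacings between the largest observations. The first is due to Hill [11], and general kernels are studied in [6]. The approximation of these spacings by exponential variables is introduced in [1, 7] and justified in [2].

When a covariate is recorded, the same statistics can be computed from the observations close to a target point. Gardes and Girard select these observations by a moving window in [8] and by nearest neighbors in [9]. Our subject is the main result of [9], its Theorem 1, which establishes asymptotic normality.

The original proof has three main parts. It constructs an event on which changing the covariates preserves the ranks of the largest observations, and conditions on this event. It then quotes the exponential representation of [2], whose additive remainders are controlled only through certain weighted sums. Finally, it checks case by case that the log-gamma weights are admissible. The proof in [8] also relies on [2].

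All three parts can be avoided. Ranks need not be preserved, because sorting does not increase the uniform distance between two vectors. Moreover, the normalization assumed in [9] makes each rescaled log-spacing at the target point *exactly* an exponential variable times a local average. These averages have a *uniform* approximation, so the remainder is controlled for any nonnegative weights summing to one. The proof uses only two classical identities for uniform order statistics, the law of large numbers and Lyapunov's theorem, together with elementary analysis.

The starting ideas have precedents. Order statistics are compared through the oscillation of the conditional quantile function in [10, 15], and perturbations of the data are transferred to the Hill estimator in [12]. The exact integral form of the spacings appears in Boucheron and Thomas [5, Proposition 2.2], who use it for concentration inequalities. Bobbia, Dombry and Varron [4] prove the normality of the Hill estimator for identically distributed data by Wasserstein coupling. Our contribution is to combine the first two devices with the uniform approximation of Lemma 2. This handles the covariate, the weights and the bias without a representation theorem such as that of [2], and without Gaussian approximations of tail processes.

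The estimators are recalled in Section 2 and the limit theorems are stated in Section 3. Section 4 discusses the assumptions. Section 5 contains the proofs.

## 2 Nearest neighbor estimators

Let $E$ be a metric space. For $x\in E$, the conditional quantile of order $1-\alpha$ of a positive variable $Y$ is assumed to have the form
$$q(\alpha,x)=\alpha^{-\gamma(x)}\ell(1/\alpha,x),$$
where $\gamma(x)>0$ and $\ell(\cdot,x)$ is slowly varying. The observations $(Y_1,x_1),\dots,(Y_n,x_n)$ are independent and the design points are deterministic.

Fix $t\in E$ and integers $k=k_{n,t}$ and $m=m_{n,t}$ with $1<k<m<n$. Let $x_1^*,\dots,x_m^*$ be the $m$ design points closest to $t$. Their responses are denoted by $Z_1,\dots,Z_m$, with order statistics $Z_{1,m}\le\dots\le Z_{m,m}$. For fixed $a\ge1$ and $0<\lambda\le1$, put
$$p(s)=\frac{\lambda^{-a}}{\Gamma(a)}\,s^{1/\lambda-1}(-\log s)^{a-1},\qquad 0<s\le1,$$
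with $0^0=1$, and let $\pi_i=p(i/k)\big/\sum_{j=1}^k p(j/k)$. The tail-index estimator of [9] is
$$\hat\gamma_n=\sum_{i=1}^k\pi_iC_i,\qquad C_i=i\log\frac{Z_{m-i+1,m}}{Z_{m-i,m}}.$$
For a sequence $\alpha_n\in(0,1)$, the corresponding estimator of $q(\alpha_n,t)$, of Weissman type [16], is
$$\hat q_n=Z_{m-k+1,m}\,d_n^{\hat\gamma_n},\qquad d_n=\frac{k}{m\alpha_n}.$$

## 3 Asymptotic results

Since $t$ is fixed, we write $\gamma$ for $\gamma(t)$ and omit $t$ from the auxiliary quantities. The following assumptions are those of [9].

**(A.1)** The function $\ell(\cdot,t)$ is normalized: there are $c>0$ and a function $\Delta$ tending to $0$ at infinity such that
$$\log q(\alpha,t)=\log c+\int_\alpha^1\{\gamma+\Delta(1/v)\}\frac{dv}{v},\qquad 0<\alpha<1.$$

**(A.2)** $\Delta$ is regularly varying with index $\rho<0$: for every $v>0$, $\Delta(vy)/\Delta(y)\to v^\rho$ as $y\to\infty$.

**(A.3)** $|\Delta|$ is ultimately decreasing.

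**(B)** $k\to\infty$ and $m/k\to\infty$.

As usual for a regularly varying function, $\Delta$ is taken to be ultimately of constant sign; Section 4 explains why this is no restriction. Set $\Delta_n=\Delta(m/k)$. For a given $\delta>0$, set $\beta_n=m^{-(1+\delta)}$ and
$$\omega_n=\sup\left\{\left|\log\frac{q(\alpha,x)}{q(\alpha,x')}\right|:\ \beta_n<\alpha<1-\beta_n,\ \ x,x'\in\{t,x_1^*,\dots,x_m^*\}\right\}.$$

**Theorem 1** ([9], Theorem 1). *Assume* **(A.1)**–**(A.3)** *and* **(B)**, *and that, for some $\delta>0$,*
$$k^{1/2}\Delta_n\to\xi\in\mathbb R\qquad\text{and}\qquad k^2\omega_n\to0.\tag{1}$$
*Then*
$$k^{1/2}\left(\hat\gamma_n-\gamma-\Delta_n\,\mathcal{AB}\right)\xrightarrow{d}\mathcal N(0,\gamma^2\mathcal{AV}),$$
*where*
$$\mathcal{AB}=(1-\lambda\rho)^{-a},\qquad \mathcal{AV}=\frac{\Gamma(2a-1)}{\lambda\Gamma^2(a)}(2-\lambda)^{1-2a}.$$

The behavior of the quantile estimator is a consequence.

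**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $d_n>1$ and let*
$$T_n=\frac{k^{1/2}}{\log d_n}\left(\log\frac{\hat q_n}{q(\alpha_n,t)}-\Delta_n\,\mathcal{AB}\,\log d_n\right).$$
*If $d_n\to\infty$, then $T_n\xrightarrow{d}\mathcal N(0,\gamma^2\mathcal{AV})$. If $d_n\to1$, then $|T_n|\to\infty$ in probability.*

## 4 Discussion of the assumptions

Two assumptions can be relaxed at little cost.

**Proposition 1.** *Theorems 1 and 2 remain true if* **(A.3)** *is omitted and $k^2\omega_n\to0$ is replaced in (1) by $k^{1/2}\omega_n\to0$.*

Theorem 2 of the preprint version of [9] asserts the Gaussian limit of $T_n$ assuming only $d_n>1$. The second part of our Theorem 2 shows that this is insufficient. The threshold $Z_{m-k+1,m}$ has relative fluctuations of order $k^{-1/2}$, which are missing from equation (20) of that preprint. This does not affect Theorem 1.

Finally, the sign convention follows from the limit in **(A.2)**. That limit makes the measurable function $\exp(\operatorname{sign}\Delta)$ slowly varying. Slow variation holds uniformly on compact sets [3, Theorem 1.2.1], so the sign of $\Delta$ is constant on $[y,2y]$ for all large $y$.

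## 5 Proofs

Two lemmas are stated in paragraph 5.1 and proved in paragraph 5.3. The results above are proved in paragraph 5.2.

Let $U_1,\dots,U_m$ be independent standard uniform variables, with order statistics $V_1<\dots<V_m$. We use two classical facts (see [14] and [13, Section 1.6]).

- **(R.1)** The variables $F_i=i\log(V_{i+1}/V_i)$, $1\le i<m$, are independent and standard exponential.
- **(R.2)** $(V_i)_{i\le m}$ has the law of $(G_i/G_{m+1})_{i\le m}$, where the $G_i$ are the partial sums of a sequence of independent standard exponential variables.

### 5.1 Preliminary results

The first lemma evaluates Riemann sums.

**Lemma 1.** *Let $\rho<0$. As $k\to\infty$,*
$$\frac1k\sum_{i=1}^kp(i/k)\to1,\qquad \sum_{i=1}^k\pi_i(i/k)^{-\rho}\to\mathcal{AB},\qquad k\sum_{i=1}^k\pi_i^2\to\mathcal{AV},\qquad \sum_{i=1}^k\pi_i^3=O(k^{-2}).$$

The second concerns the mean of $\Delta(1/v)$ over $[V_i,V_{i+1}]$ for the measure $dv/v$, namely
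$$D_i=\frac{i}{F_i}\int_{V_i}^{V_{i+1}}\Delta(1/v)\frac{dv}{v}.$$

**Lemma 2.** *Under* **(A.1)**–**(A.3)** *and* **(B)**,
$$\sup_{0<s\le2}\left|\frac{\Delta(m/(ks))}{\Delta_n}-s^{-\rho}\right|\to0\tag{2}$$
*and*
$$\max_{1\le i\le k}\left|\frac{D_i}{\Delta_n}-(i/k)^{-\rho}\right|\xrightarrow{P}0.\tag{3}$$

### 5.2 Proofs of main results

**Proof of Theorem 1** − By the quantile transform, we may take $Z_j=q(U_j,x_j^*)$. With probability at least $1-2m^{-\delta}$, all the $U_j$ lie in $(\beta_n,1-\beta_n)$, and then
$$\log q(U_j,t)-\omega_n\le\log Z_j\le\log q(U_j,t)+\omega_n,\qquad 1\le j\le m.$$
The $i$th largest coordinate of a vector is a nondecreasing function of each coordinate, so these inequalities survive sorting. Since $q(\cdot,t)$ is nonincreasing, the errors $e_i=\log Z_{m-i+1,m}-\log q(V_i,t)$ satisfy
$$\mathbb P\Big(\max_{i\le m}|e_i|\le\omega_n\Big)\to1.\tag{4}$$

By **(A.1)**, we have the exact identity
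$$C_i=i\int_{V_i}^{V_{i+1}}\{\gamma+\Delta(1/v)\}\frac{dv}{v}+i(e_i-e_{i+1})=(\gamma+D_i)F_i+i(e_i-e_{i+1}).$$
Put $\mu_i=\gamma+\Delta_n(i/k)^{-\rho}$ and $S_n=\sum_{i=1}^k\pi_i\mu_iF_i$. Then
$$\hat\gamma_n-S_n=\sum_{i=1}^k\pi_i(\gamma+D_i-\mu_i)F_i+\sum_{i=1}^k i\pi_i(e_i-e_{i+1}).\tag{5}$$
The first sum is $o_P(|\Delta_n|)$ by (3), because $\sum_i\pi_iF_i$ has nonnegative terms and mean one. The second is at most $2k\omega_n$ in absolute value on the event in (4). By (1), therefore, $\hat\gamma_n=S_n+o_P(k^{-1/2})$.

By **(R.1)**, $S_n$ is a sum of independent variables. Since $\mu_i\to\gamma$ uniformly in $i\le k$, Lemma 1 and (1) give
$$\mathbb ES_n=\gamma+\Delta_n\,\mathcal{AB}+o(k^{-1/2}),\qquad k\operatorname{Var}S_n=k\sum_{i=1}^k\pi_i^2\mu_i^2\to\gamma^2\mathcal{AV}>0,$$
and
$$k^{3/2}\sum_{i=1}^k\mathbb E\left|\pi_i\mu_i(F_i-1)\right|^3=O(k^{-1/2}).$$
Lyapunov's central limit theorem and Slutsky's lemma complete the proof. ∎

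**Proof of Theorem 2** − With the same notation, **(A.1)** gives
$$T_n=k^{1/2}\left(\hat\gamma_n-\gamma-\Delta_n\,\mathcal{AB}\right)+\frac{k^{1/2}R_n}{\log d_n}-\frac{k^{1/2}B_n}{\log d_n},$$
where
$$R_n=e_k+\int_{V_k}^{k/m}\{\gamma+\Delta(1/v)\}\frac{dv}{v},\qquad B_n=\int_{\alpha_n}^{k/m}\Delta(1/v)\frac{dv}{v}.$$
By **(R.2)**, **(B)** and the central limit theorem, $k^{1/2}\log(mV_k/k)\xrightarrow{d}\mathcal N(0,1)$. Since $\Delta$ vanishes at infinity and $e_k=o_P(k^{-1/2})$, it follows that $k^{1/2}R_n\xrightarrow{d}\mathcal N(0,\gamma^2)$. Next, the substitution $s=mv/k$ and (2) yield
$$\frac{|B_n|}{\log d_n}\le\frac{|\Delta_n|}{\log d_n}\int_{1/d_n}^1\{s^{-\rho}+o(1)\}\frac{ds}{s}\le|\Delta_n|\left(\min\Big\{1,\frac1{|\rho|\log d_n}\Big\}+o(1)\right).$$
If $d_n\to\infty$, the last two terms of $T_n$ vanish in probability and Theorem 1 applies. If $d_n\to1$, the first and third terms are bounded in probability, while the absolute value of the second tends to infinity in probability. ∎

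**Proof of Proposition 1** − Assumption **(A.3)** is used only to prove (2). Without it, (2) follows from the uniform convergence theorem [3, Theorem 1.5.2]: if $f$ is regularly varying with index $\rho<0$, then $f(vy)/f(y)\to v^\rho$ as $y\to\infty$, uniformly in $v\ge b$, for each $b>0$.

The condition on $\omega_n$ is used only to make $e_k$ and the second sum in (5) of order $o_P(k^{-1/2})$. For $e_k$, the weaker condition suffices by (4). For the sum, put $w_i=i\pi_i$ for $1\le i\le k$ and $w_0=w_{k+1}=0$. The function $sp(s)$ is bounded, increases up to $s=e^{-\lambda(a-1)}$ and decreases afterwards. Hence $(w_i)$ rises and then falls, and $\max_iw_i=O(1)$ by the first limit of Lemma 1. On the event in (4), summation by parts gives
$$\Big|\sum_{i=1}^kw_i(e_i-e_{i+1})\Big|=\Big|\sum_{i=1}^{k+1}(w_i-w_{i-1})e_i\Big|\le2\omega_n\max_iw_i=o(k^{-1/2}).\qquad∎$$

### 5.3 Proofs of auxiliary results

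**Proof of Lemma 1** − Let $s_k=\lceil ks\rceil/k\in[s,1]$. Then $p(s_k)\le\lambda^{-a}(-\log s)^{a-1}/\Gamma(a)$, and every positive power of this bound is integrable on $(0,1)$. By dominated convergence, for $j\ge1$ and $r\ge0$,
$$\frac1k\sum_{i=1}^kp(i/k)^j(i/k)^r=\int_0^1p(s_k)^js_k^r\,ds\to\int_0^1p(s)^js^r\,ds<\infty.$$
Recall that $\int_0^1s^{b-1}(-\log s)^{u-1}ds=\Gamma(u)b^{-u}$ for $b,u>0$. The limit thus equals $1$, $\mathcal{AB}$ and $\mathcal{AV}$ for $(j,r)=(1,0)$, $(1,-\rho)$ and $(2,0)$ respectively. The case $(3,0)$ gives the last claim. ∎

**Proof of Lemma 2** − Extend $s\mapsto\Delta(m/(ks))/\Delta_n$ by $0$ at $s=0$. For large $n$, this function is nondecreasing on $[0,2]$ by **(A.3)**. By **(A.2)**, it converges pointwise to the continuous function $s^{-\rho}$. Monotone functions converging to a continuous limit on a compact interval converge uniformly, which proves (2).

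The strong law of large numbers gives $G_{m+1}/m\to1$ and $\max_{i\le k+1}|G_i-i|=o(k)$ almost surely. By **(R.2)**, therefore, $\max_{i\le k+1}|mV_i-i|=o_P(k)$. Consequently, $s=mv/k$ equals $i/k+o_P(1)$, uniformly in $i\le k$ and $v\in[V_i,V_{i+1}]$. In particular, all these values of $s$ lie in $(0,2]$ with probability tending to one. By (2) and the uniform continuity of $s^{-\rho}$ on $[0,2]$,
$$\Delta(1/v)/\Delta_n=(i/k)^{-\rho}+o_P(1)$$
with the same uniformity. Averaging over $v\in[V_i,V_{i+1}]$ gives (3). ∎
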